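# Zigzag Transfer and Module Dimension in Compositional Task Families

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic linear task grammar, each task is a product of shared $d\times d$ modules, indexed by a program from a finite language $\mathcal L$. We ask what such a benchmark certifies about a program $w$ that it does not contain, and how the answer depends on $d$. First, for modules with singular values in $[s,1]$, the best dimension-free constant converting errors on $\mathcal L$ into error on $w$ is exactly a weighted shortest-path distance in the free group. Second, from $m$ unlabeled tasks with $n$ examples each, the minimax error on $w$ has order

$$\sigma\, s^{-\chi(w)}\sqrt{d/(mn)},$$

where $\chi(w)$ is an explicit combinatorial exponent. Third, a two-module benchmark with at most $L^2$ programs of depth at most $L$ can determine $w$ in every dimension below $2^{L-3}$ and yet fail to determine it in higher dimension. This exponential rate is optimal. Fourth, one fixed grammar, with two modules and four programs, has identifiable truths of singularity order $2^{d^{2-o(1)}}$. No fixed grammar has finite orders beyond $2^{O(d^2)}$ at separated truths.

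## 1. Introduction

A compositional benchmark is meant to support claims about compositions that it omits. Saravanan, Salla and Kota (2026) give a model in which such claims can be examined: each task draws a hidden program $z\in\mathcal L$ and applies the corresponding product $A_z$ of shared matrices. They study two targets, the predictive law on $\mathcal L$ and the whole module library. A held-out program lies between the two, since it may be recoverable when no single module is. We ask: *which held-out programs does a benchmark certify, at what exact cost, and how does this change with the dimension of the modules?*

Earlier theory gives conditions for compositional generalization in other models. These include connected support (Schug et al., 2024), autoregressive structure (Abedsoltan et al., 2025), substitution coverage (Chang et al., 2025) and additive relations (Rydel, 2026). The noiseless question has classical answers in algebra: Isbell's (1966) zigzag theorem for monoids, and subgroup separability for free groups (Hall, 1949; Stallings, 1983). Zigzag factorizations of words were studied by Anselmo (1991). These results do not give optimal error constants or statistical rates. On the singular side, Saravanan et al. exhibit orders $1$ and $2$. Rate exponents for Gaussian location mixtures are controlled by the number of components, whatever the dimension (Doss et al., 2023). Elhishi et al. (2026) study worst-case exponents for deep matrix factorization, and Kollár (1999) and Gwoździewicz (1999) bound them for general real polynomials. We know of no earlier determination of the growth in $d$ for a fixed grammar.

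Our answer uses three quantities:

$$\chi(w),\qquad d^\star(\mathcal L),\qquad \kappa .$$

The *overhang* $\chi(w)$ counts the module inversions that transfer to $w$ cannot avoid. The *critical dimension* $d^\star$ is the point at which smallness of the modules stops creating additional transfer. The *singularity order* $\kappa$ is that of Saravanan et al.

The results show a sharp divide. Programs of overhang zero are learned at the parametric rate, even when the library is singular or unidentifiable. Every other program costs an exact power of the condition number, or is not identifiable at all. Without a bound on the condition number, such a program can still be determined in low dimension or at a particular truth. We show that "low" can mean exponentially large, and that recovery at a particular truth can be almost as slow as real algebraic geometry permits.

Section 2 sets up the problem, Section 3 states the theorems, and Section 4 outlines the arguments. Section 5 evaluates the formula on concrete benchmarks. Complete proofs are in the appendices.

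## 2. Held-Out Programs in Linear Task Grammars

**Programs and data.** A *program* is a nonempty word $z=z_1\cdots z_t$ over $[r]$. A library $\Theta=(A_1,\dots,A_r)$ of real $d\times d$ matrices assigns it the operator $A_z=A_{z_t}\cdots A_{z_1}$. The benchmark $\mathcal L$ is a finite nonempty set of programs of length at most $L$. Each of $m$ independent tasks draws a hidden $Z_i\sim\pi$ from $\mathcal L$ and reveals $n$ independent pairs

$$x_{ij}\sim\mathcal N(0,I_d),\qquad y_{ij}=A_{Z_i}x_{ij}+\mathcal N(0,\sigma^2I_d).$$

All entries of $\pi$ are positive. We write $\|\cdot\|$ for the operator norm and $\gamma_{\rm comp}=\min_{z\ne z'\in\mathcal L}\|A_z-A_{z'}\|_F$. For $0\le s<1$, let $\mathbb A_{d,s}$ be the set of libraries whose modules have all singular values in $[s,1]$. Two libraries *agree on* $x$ if $A_x=A'_x$.

**Placements and overhang.** We extend one-hole contexts by allowing inverse letters. Let $F$ be the free group on $[r]$, with identity $\emptyset$. For $g\in F$, let $|g|$ be its reduced length and $\iota(g)$ the number of inverse letters in its reduced form.

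Fix a program $w$. A *placement* is a pair $(g,z)\in F\times\mathcal L$. It determines $h\in F$ through $w=gzh$, and its *overhang* is

$$o(g,z):=\iota(g)+\iota(h)=\tfrac12\big(|g|+|z|+|h|-|w|\big). \tag{1}$$

The second equality follows by comparing exponent sums. The *placement graph* has vertex set $F$ and, for each placement, an undirected edge between $g$ and $gz$. Define

$$\chi(w):=\min_{\text{paths from }\emptyset\text{ to }w}\ \max_{(g,z)\text{ on the path}}o(g,z).$$

Thus $\chi(w)<\infty$ exactly when $w$ belongs to the subgroup $\langle\mathcal L\rangle\le F$.

A placement of overhang zero is an occurrence of $z$ as a factor of $w$. These placements form the *zigzag graph* on the positions $0,\dots,|w|$, in which $i<j$ are adjacent when $w_{i+1}\cdots w_j\in\mathcal L$. The *zigzag closure* $\mathcal L^\uparrow=\{w:\chi(w)=0\}$ consists of the programs whose first and last positions are connected. For example, $abc\in\{ab,b,bc\}^\uparrow$.

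**Transfer modulus.** Fix tolerances $\epsilon_z>0$. Let $\mathsf M_s(w)$ be the least $M$ such that

$$\|A_w-A'_w\|\le M\max_{z\in\mathcal L}\frac{\|A_z-A'_z\|}{\epsilon_z}\qquad\text{for all } d \text{ and all }\Theta,\Theta'\in\mathbb A_{d,s}.$$

Set $\mathsf M_s(w)=\infty$ if there is no such $M$. We use the conventions $0^0=1$, $0^{-k}=\infty$ for $k>0$, and $s^{-\infty}=\infty$.

The noiseless picture is a matrix form of the theorems of Isbell and Hall. We record it for later use.

**Proposition 2.1** (Exact agreement).

1. *Libraries that agree on $\mathcal L$ agree on $\mathcal L^\uparrow$. If $w\notin\mathcal L^\uparrow$, some two libraries in $\mathbb A_{|w|+1,0}$ agree on $\mathcal L$ but not on $w$.*
2. *Invertible libraries that agree on $\mathcal L$ agree on every program in $\langle\mathcal L\rangle$. Some two orthogonal libraries of dimension at most $2L|\mathcal L|$ agree on exactly those programs.*

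## 3. Main Results

### 3.1. Dimension-free transfer and minimax rates

**Theorem 3.1** (Exact transfer formula). *For every $\mathcal L$, $w$, $\epsilon$ and $0\le s<1$,*

$$\mathsf M_s(w)=\min_{\text{paths from }\emptyset\text{ to }w}\ \sum_{(g,z)\text{ on the path}}\epsilon_z\,s^{-o(g,z)}. \tag{2}$$

The formula is unchanged for nonlinear modules. Specifically, one may allow maps $f$ of $\mathbb R^d$ that fix the origin, are bijective if $s>0$, and satisfy $s|x-y|\le|f(x)-f(y)|\le|x-y|$. Errors are then measured by $\sup_{x\ne0}|f(x)-f'(x)|/|x|$. Linear modules are therefore already the worst case.

**Corollary 3.2** (Conditioning and program length). *If $w\in\langle\mathcal L\rangle$, then $\mathsf M_s(w)\asymp s^{-\chi(w)}$, with constants independent of $s$. Moreover, there is $C=C(\mathcal L,\epsilon)$ such that every program $w\in\langle\mathcal L\rangle$ satisfies*

$$\chi(w)\le C,\qquad \mathsf M_s(w)\le C\,|w|\,s^{-C}.$$

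Although $A_w$ may have condition number $s^{-|w|}$, the transfer error grows at most linearly in $|w|$.

We now return to hidden programs. Assume that $\pi$ is known and has distinct entries, which lets mixture components be matched to programs. Let $R_{m,n}(d,s)$ be the infimum of all $\rho$ for which some estimator satisfies $\|\widehat A-A_w\|\le\rho$ with probability at least $0.9$, for every $\Theta\in\mathbb A_{d,s}$ with $\gamma_{\rm comp}\ge1$.

**Theorem 3.3** (Minimax transfer rate). *There are constants $d_0,c,C>0$, depending only on $(\mathcal L,\pi,w)$, such that the following holds for all $d\ge d_0$, $0\le s\le1/4$ and $\sigma>0$.*

1. *If $s^{-\chi(w)}<\infty$, then along any sequence with $m\to\infty$ and $n/\log m\to\infty$, eventually*
$$c\,\sigma s^{-\chi(w)}\sqrt{\frac d{mn}}\ \le\ R_{m,n}(d,s)\ \le\ C\,\sigma s^{-\chi(w)}\sqrt{\frac d{mn}} .$$
2. *If $s^{-\chi(w)}=\infty$, then $R_{m,n}(d,s)\ge c$ for all $m,n$.*

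*Both lower bounds remain valid when the programs $Z_i$ are revealed.*

The upper bound assumes neither observability nor identifiability of the library.

### 3.2. Critical dimension and singularity order

Say that $\mathcal L$ *determines $w$ in dimension $d$* if any two $d$-dimensional libraries that agree on $\mathcal L$ agree on $w$. Padding with zeros shows that the set of such programs shrinks as $d$ grows. Let $d^\star(\mathcal L)$ be the least dimension in which this set equals $\mathcal L^\uparrow$.

**Theorem 3.4** (Exponential critical dimension).

1. *Every benchmark satisfies $d^\star(\mathcal L)\le2^{L+1}|\mathcal L|$. A single pair of libraries of at most this dimension agrees on exactly the programs in $\mathcal L^\uparrow$.*
2. *For every $L\ge5$, some benchmark with $r=2$ and $|\mathcal L|\le L^2$ satisfies $d^\star(\mathcal L)\ge2^{L-3}$.*

Among benchmarks with at most $L^2$ programs, the largest critical dimension is thus $2^{L+O(\log L)}$. For invertible modules the analogous dimension is at most $2L|\mathcal L|$, by Proposition 2.1.

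Finally, consider a single truth $\Theta^\star$, interior to the norm constraint, with $\gamma_{\rm comp}>0$. Its singularity order is

$$\kappa(\Theta^\star)=\inf\Big\{\kappa\ge1:\ \max_{z\in\mathcal L}\|A_z-A_z^\star\|\gtrsim\|\Theta-\Theta^\star\|^{\kappa}\ \text{ near }\Theta^\star\Big\}.$$

This agrees with the Hellinger definition of Saravanan et al. Indeed, for fixed $n$ their predictive distance is locally equivalent to $\|\pi-\pi^\star\|_1+\max_z\|A_z-A_z^\star\|$. This follows from their Lemma D.6 and Theorem F.9, with each $A_z$ treated as a separate module.

**Theorem 3.5** (Growth of the singularity order).

1. *For every benchmark, each finite $\kappa(\Theta^\star)$ is at most $(2L)^{rd^2}$.*
2. *Let $\mathcal L^\sharp=\{b,\ ab,\ ba,\ b^8a^7b^8\}$. For every large $d$ there is a truth that is globally identified by the task law, even with $\pi$ unknown. It has positive component separation and positive contextual observability, and*
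$$2^{\,d^2\exp(-C\sqrt{\log d})}\ \le\ \kappa(\Theta^\star)\ <\ \infty,$$
*where $C$ is an absolute constant.*

Near this truth, the module $A_a$ cannot be estimated uniformly at a polynomial rate better than $(mn)^{-2^{-d^{2-o(1)}}}$. By contrast, every program that contains $b$ and avoids the factor $aa$ lies in the zigzag closure of $\mathcal L^\sharp$. Its error is at most a constant times the benchmark error.

## 4. Proof Architecture

**Paths and potentials.** A path in the placement graph gives a telescoping identity for $A_w-A'_w$, and hence the upper bound in (2). The dual of a shortest path is a Lipschitz potential on $F$. We realize every finitely supported potential by a block-triangular library made of two weighted shifts. One shift saturates the norm bounds for all left contexts simultaneously, and the other does so for all right contexts. Realizing the indicator of a cut gives the minimax lower bound.

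**Wires and rank.** A finite automaton can guess a cut of the zigzag graph while remembering only the last $L$ positions. Conversely, a small language can make the zigzag graph carry $L$ parallel wires that are joined and cut at will. One program then encodes a triangular matrix of exponential size, whose rank bounds the dimension from below.

**Independent squarings.** The familiar chain $x_{k+1}=x_k^2$ has exponentially large order (see Kollár, 1999). Diagonal modules hold only $O(d)$ of its links. To use almost all $d^2$ entries, we extract $d^{2-o(1)}$ independent squares from one matrix product. The extraction uses progression-free sets, an idea from Ruzsa and Szemerédi (1978) and Coppersmith and Winograd (1990). We then route the squares into a single chain at logarithmic cost in dimension, and encode the whole system in four programs.

## 5. Transfer Labels for Benchmark Cells

The table evaluates (2) with $\epsilon_z=1$. Its first four rows are the cells of Saravanan et al. In every row the letter-count vectors of the programs are linearly independent. The programs therefore generate their subgroup freely, and there is at most one simple path to evaluate.

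| Benchmark | Target $w$ | $\chi(w)$ | $\mathsf M_s(w)$ |
|---|---|---|---|
| Anchored cell | an anchor $(j)$ | $0$ | $1$ |
| Matched no-anchor cell | the same $(j)$ | $1$ | $2/s$ |
| $\{(1),(1,2),\dots,(1,\dots,q+1)\}$ | $(j)$, $j\ge2$ | $j-1$ | $2/s^{j-1}$ |
| $\{(1,3),(2,3)\}$ | $(1)$ | $\infty$ | $\infty$ |
| $\{(1,2),(2),(2,3)\}$ | $(1,2,3)$ | $0$ | $3$ |
| $\{(1,3),(1,4),(2,3)\}$ | $(2,4)$ | $2$ | $2/s+1/s^2$ |

In the worst case, removing the anchors costs exactly one power of the condition number. Completing a rectangle of depth-two programs costs two.

## 6. Discussion

Our results are worst-case statements, and a typical library may transfer more readily. Theorem 3.3 assumes separated components and distinct known weights. The hard program in Theorem 3.4 is exponentially long, as Proposition 2.1 shows it must be. Theorem 3.5 determines $\log\log\kappa$ to leading order in the worst case, but we do not know whether a fixed grammar can reach $2^{cd^2}$.

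## Impact Statement

This work is theoretical. It may help benchmark designers state which held-out compositions their scores support. The guarantees apply only when both the task family and the fitted model are modular.

## A. The Transfer Formula

Write $\mathsf D_s(w)$ for the right side of (2).

### A.1. The upper bound

For an invertible library, extend $g\mapsto A_g$ to $F$ by the rule $A_{gh}=A_hA_g$. Given two such libraries, put $U(g)=A'_{g^{-1}w}A_g$. Then $U(\emptyset)=A'_w$ and $U(w)=A_w$. If $w=gzh$, then

$$U(gz)-U(g)=A'_hA_zA_g-A'_hA'_zA_g. \tag{3}$$

In $\mathbb A_{d,s}$ we have $\|A_g\|\le s^{-\iota(g)}$ and $\|A'_h\|\le s^{-\iota(h)}$. So (3) has norm at most $s^{-o(g,z)}\|A_z-A'_z\|$. Summing along a path gives $\mathsf M_s\le\mathsf D_s$.

A path of overhang zero involves no inverses, so the argument also covers $s=0$. For nonlinear modules, read the products in (3) as compositions and use Lipschitz constants in place of norms.

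### A.2. Proof of Proposition 2.1

Both agreement claims follow from (3).

For the counterexample in part 1, use a basis $e_0,\dots,e_{|w|}$. Let $A_a$ send $e_{i-1}$ to $e_i$ when $w_i=a$, and annihilate all other basis vectors. The nonzero entries of $A_x$ mark the occurrences of $x$ in $w$. Let $\Sigma$ be diagonal, equal to $+1$ on the zigzag component of $0$ and to $-1$ elsewhere. The library $A'_a=\Sigma A_a\Sigma$ agrees with the first on $\mathcal L$, whereas $A'_w=-A_w\ne0$.

For part 2 we use the graph of Stallings (1983). It is a connected, letter-labeled directed graph $\Gamma$ with a base vertex $v_0$ and at most $L|\mathcal L|$ vertices. Each letter acts as a partial injection on the vertices. A reduced word labels a closed walk at $v_0$ exactly when it lies in $\langle\mathcal L\rangle$.

Add edges so that each letter acts as a permutation. Let $\Omega$ be the planar rotation by one radian. Define $A_a(e_v\otimes y)=e_{va}\otimes y$ on old edges, and $A_a(e_v\otimes y)=e_{va}\otimes\Omega y$ on new edges. Put $\xi=e_{v_0}\otimes e_1$, $\Sigma=I-2\xi\xi^\top$ and $A'_a=\Sigma A_a\Sigma$.

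These orthogonal libraries agree on a program $x$ exactly when $A_x\xi=\pm\xi$. This happens exactly when the walk of $x$ from $v_0$ is closed and uses no new edge, that is, when $x\in\langle\mathcal L\rangle$. □

### A.3. Realizing a potential

For $\alpha,\beta>0$, put $\omega(g)=\beta^{|g|-\iota(g)}\alpha^{-\iota(g)}$ and $\bar\omega(g)=\omega(g^{-1}w)$. Let $\ell=\max(L,|w|)$.

**Lemma A.1.** *Let $u:F\to\mathbb R$ have finite nonempty support, and let $V$ be the set of elements within word distance $\ell$ of the support. There are libraries $(P_a)$ and $(Q_a)$ on $\mathbb R^V$, with singular values in $\{\alpha,\beta\}$, and a matrix $\Lambda$, with the following property. For every program $x$ with $|x|\le\ell$, the matrix*

$$D_x:=Q_x\Lambda-\Lambda P_x$$

*has at most one nonzero entry in each row and column. Its nonzero entries are the nonzero numbers among*

$$\frac{u(g)-u(gx)}{\omega(g)\,\bar\omega(gx)},\qquad g\in F. \tag{4}$$

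*Proof.* Whenever $g,ga\in V$, define

$$P_ae_g=\frac{\omega(ga)}{\omega(g)}\,e_{ga},\qquad Q_ae_g=\frac{\bar\omega(g)}{\bar\omega(ga)}\,e_{ga}.$$

Multiplying a reduced word by $a$, on either side, adds a positive letter or cancels an inverse letter. Since $g^{-1}w=a\,(ga)^{-1}w$, both ratios lie in $\{\alpha,\beta\}$.

Extend the partial injection $g\mapsto ga$ to a permutation of $V$, and give the added transitions weight $\beta$ in both $P_a$ and $Q_a$. Let $\Lambda$ be diagonal with entries $u(g)/(\omega(g)\bar\omega(g))$.

Both $Q_x\Lambda$ and $\Lambda P_x$ are supported on the permutation induced by $x$. An entry can be nonzero only if the corresponding walk starts or ends in the support of $u$. Such a walk has length at most $\ell$, so it uses no added transition. Its weights telescope, and the entry equals

$$\frac{\bar\omega(g)}{\bar\omega(gx)}\cdot\frac{u(g)}{\omega(g)\bar\omega(g)}-\frac{u(gx)}{\omega(gx)\bar\omega(gx)}\cdot\frac{\omega(gx)}{\omega(g)}.$$

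This is (4). □

Conjugating the library $Q_a\oplus P_a$ by $\begin{pmatrix}I&t\Lambda\\0&I\end{pmatrix}$ gives a library $\Theta^t$ with

$$A^t_x=\begin{pmatrix}Q_x&tD_x\\0&P_x\end{pmatrix}\qquad\text{for every program }x. \tag{5}$$

### A.4. The lower bound in Theorem 3.1

Let $s>0$. Give the placement $(g,z)$ length $\epsilon_zs^{-o(g,z)}$, and let $\operatorname{dist}$ be the resulting path metric. Fix a finite $R$ with $0<R\le\mathsf D_s(w)$, and set

$$u(g)=\max\{0,\ R-\operatorname{dist}(\emptyset,g)\}.$$

The graph has bounded degree and its edge lengths are bounded below, so $u$ has finite support. Also $u(\emptyset)=R$, $u(w)=0$ and $|u(g)-u(gz)|\le\epsilon_zs^{-o(g,z)}$.

Apply Lemma A.1 with $s<\alpha<\beta<1$. For small $t>0$, both $\Theta^0$ and $\Theta^t$ lie in $\mathbb A_{2|V|,s}$. Taking $g=\emptyset$ in (4) gives $\|D_w\|\ge R$.

As $\alpha\downarrow s$ and $\beta\uparrow1$, we have $1/(\omega(g)\bar\omega(gz))\to s^{o(g,z)}$. Only finitely many $g$ contribute to $D_z$, and its norm is its largest absolute entry. Hence $\limsup\|D_z\|\le\epsilon_z$ for every $z\in\mathcal L$. By (5), $\mathsf M_s(w)\ge R$, and so $\mathsf M_s\ge\mathsf D_s$.

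For $s=0$, note that every $s'\in(0,1)$ gives

$$\mathsf M_0\ge\mathsf M_{s'}=\mathsf D_{s'}\ge\min\{\mathsf D_0,\ \min_z\epsilon_z/s'\}.$$

Let $s'\downarrow0$. □

### A.5. Proof of Corollary 3.2

Every path contains a placement of overhang at least $\chi(w)$, and one fixed path contains none larger. With (2), this proves the first claim.

For each vertex $v$ of $\Gamma$, fix the label $t_v\in F$ of a walk from $v_0$ to $v$, with $t_{v_0}=\emptyset$. Let $w\in\langle\mathcal L\rangle$, and let $v_i$ be the vertex reached after $i$ letters. The elements $g_i=w_1\cdots w_i\,t_{v_i}^{-1}$ run from $\emptyset$ to $w$. Their increments $t_{v_{i-1}}w_it_{v_i}^{-1}$ belong to a finite subset of $\langle\mathcal L\rangle$ that does not depend on $w$.

Write each member of this subset, once and for all, as a product of elements of $\mathcal L^{\pm1}$. This yields a path with $O(|w|)$ placements. Each of its vertices $g$ lies within bounded distance of a prefix of $w$, so $\iota(g)$ and $\iota(g^{-1}w)$ are bounded. All overhangs on the path are therefore bounded in terms of $\mathcal L$ alone. □

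## B. Minimax Rates

Throughout, $\chi=\chi(w)$, and constants depend only on $(\mathcal L,\pi,w)$.

### B.1. The upper bound

Let $X_i$ be the design matrix of task $i$. The least-squares estimate from that task can be written

$$\widehat W_i=A_{Z_i}+\sigma G_i(X_iX_i^\top)^{-1/2},$$

where the $G_i$ are independent standard Gaussian matrices, independent of all designs and programs. Let $m_z=\#\{i:Z_i=z\}$. Since $m\to\infty$ and $n/\log m\to\infty$, the following events hold with probability tending to one, uniformly in $\Theta$:

1. $X_iX_i^\top\succeq nI/2$ for all $i$.
2. $m_z\ge m\pi_z/2$ for all $z$, and the counts are ordered as the weights are.
3. $\|\widehat W_i-A_{Z_i}\|_F<1/4$ for all $i$.

On these events, linking estimates at Frobenius distance below $1/2$ recovers the partition of the tasks by program. The cluster sizes then recover the labels.

Let $\overline W_z$ be the mean of $\widehat W_i$ over the true class of $z$. Condition on designs and programs satisfying events 1 and 2. Then $\overline W_z-A_z$ has the law of $GS_z^{1/2}$, where $G$ is standard Gaussian and $\|S_z\|\le4\sigma^2/(mn\pi_z)$. Since $\mathbb E\|G\|\le2\sqrt d$, Markov's inequality gives, with conditional probability at least $0.95$,

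$$\max_z\sqrt{\pi_z}\,\|\overline W_z-A_z\|\le\delta:=80\,|\mathcal L|\,\sigma\sqrt{d/(mn)}.$$

Let $\widehat\Theta$ minimize the left side over the compact set $\mathbb A_{d,s}$, using the recovered clusters. Then $\sqrt{\pi_z}\|\widehat A_z-A_z\|\le2\delta$ for every $z$. Corollary 3.2, with $\epsilon_z=\pi_z^{-1/2}$, gives $\|\widehat A_w-A_w\|\le Cs^{-\chi}\delta$.

### B.2. The lower bounds

Since $F$ is residually finite, some library of permutation matrices takes distinct values on $\mathcal L$. Adding it as a common direct summand ensures $\gamma_{\rm comp}\ge1$. Identity summands then fill any remaining dimensions. We make both additions to every construction below.

If $s^{-\chi}=\infty$, Proposition 2.1 gives two admissible libraries with the same data law and different values of $A_w$. This proves part 2.

For part 1 we may assume $s>0$, because the case $s=\chi=0$ follows from the case $s=1/4$. Let $u$ be the indicator of the set reachable from $\emptyset$ through placements of overhang less than $\chi$. This set excludes $w$, is finite by (1), and does not depend on $s$.

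Apply Lemma A.1 with $\alpha=2s$ and $\beta=1/2$. Every placement across which $u$ changes has overhang at least $\chi$. Hence (4) gives

$$\|D_w\|\ge1,\qquad \|D_z\|_F\le Cs^{\chi}\quad(z\in\mathcal L).$$

For $d\ge d_0$, there is room to tensor this construction with $\mathbb R^k$, where $k\ge\max(4,cd)$. Choose $2^k$ points $v$ in the unit ball of $\mathbb R^k$ at mutual distance at least $1/2$. Replacing $\Lambda$ by $\Lambda\otimes e_1v^\top$ in (5) gives libraries with

$$A_x^{v}=\begin{pmatrix}Q_x\otimes I_k&t\,D_x\otimes e_1v^\top\\0&P_x\otimes I_k\end{pmatrix},\qquad t=c_1\sigma s^{-\chi}\sqrt{\frac{k}{mn}}.$$

As $t\to0$, these eventually lie in $\mathbb A_{d,s}$. Their values at $w$ are at least $t/2$ apart. Even with the programs revealed, the Kullback–Leibler divergence between any two of them is

$$\frac{mn}{2\sigma^2}\sum_z\pi_z\|A_z^v-A_z^{v'}\|_F^2\le Cc_1^2k.$$

Choose $c_1$ so that this is at most $(k\log2)/4$. By Fano's inequality, every rule for identifying $v$ fails with probability at least $1-1/4-1/k\ge1/2$ under some hypothesis. Therefore $R_{m,n}(d,s)\ge t/4$. □

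## C. The Critical Dimension

### C.1. The upper bound

We attach signs to the string-matching automaton of Aho and Corasick (1975). A state is a pair $(v,c)$. Here $v$ is a proper prefix, possibly empty, of a program in $\mathcal L$, and $c=(c_0,\dots,c_{|v|})\in\{\pm1\}^{|v|+1}$. The *sign* of the state is $c_{|v|}$. There are at most $2^{L+1}|\mathcal L|$ states.

On reading a letter $a$, the automaton may append any sign $c_{|v|+1}$ such that

$$c_{|v|+1}=c_{|v|+1-|z|}\qquad\text{for every }z\in\mathcal L\text{ that is a suffix of }va. \tag{6}$$

It then keeps the longest suffix $v'$ of $va$ that is a proper prefix of a program in $\mathcal L$, together with the last $|v'|+1$ signs.

Consider a path labeled $z\in\mathcal L$, starting from any state. By induction, after $j<|z|$ letters the stored word ends in $z_1\cdots z_j$, and the last $j+1$ stored signs are those of the states visited. At the final letter, (6) forces the first and last states to have equal signs.

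Now let $w\notin\mathcal L^\uparrow$. Sign its positions $+1$ on the zigzag component of $0$ and $-1$ elsewhere. Starting from $(\emptyset,+1)$, these signs satisfy (6) at every step. They give a path labeled $w$ whose endpoints have opposite signs.

Let $A_a$ be the $0$–$1$ transition matrices, let $\Sigma$ be the diagonal matrix of state signs, and put $A'_a=\Sigma A_a\Sigma$. The entries of $A_x$ count paths labeled $x$. So $A_x=A'_x$ exactly when no such path has endpoints of opposite sign. The two libraries agree on $\mathcal L$, hence on $\mathcal L^\uparrow$, and on no other program.

### C.2. The lower bound

Over the alphabet $\{a,b\}$, let $\mathcal L$ consist of

- all words of length $L$ with at most two $b$'s, except $bba^{L-2}$;
- the words $ba^jb$ for $1\le j\le L-3$.

Then $|\mathcal L|\le L^2$. For $0\le i<L$, call the set of positions congruent to $i$ modulo $L$ *wire $i$*. Define blocks of length $4L$ by

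$$\mathrm{cut}_i=a^{L+i}\,bb\,a^{3L-i-2},\qquad \mathrm{join}_{ij}=a^{L+i}\,b\,a^{\ell-2}\,b\,a^{3L-i-\ell},$$

where $3\le\ell\le L-1$ and $\ell\equiv j-i\pmod L$. Since $L\ge5$, any two distinct wires have a join block after possibly exchanging $i$ and $j$.

Consider a concatenation of blocks followed by one letter $a$. A factor of length at most $L$ contains $b$'s from at most one block. The zigzag graph therefore has the following description.

- Consecutive positions on a wire are adjacent, except that each $\mathrm{cut}_i$ breaks wire $i$ once, inside that block.
- Each $\mathrm{join}_{ij}$ adds one edge between wires $i$ and $j$, inside that block.
- There are no other edges.

The first position is on wire $0$ and the last is on wire $1$.

Let $J=\{2,\dots,L-1\}$. For $S\subseteq J$, define the concatenations

$$x_S=\prod_{j\in S}\mathrm{join}_{0j},\qquad y_S=\prod_{j\in J\setminus S}\mathrm{join}_{1j}\ \prod_{j\in J}\mathrm{cut}_j,\qquad w=\Big(\prod_{S\subseteq J}x_Sy_S\Big)a,$$

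in any fixed orders. In $w$, each unbroken piece of a wire in $J$ meets at most one join. Wires $0$ and $1$ are thus disconnected, and $w\notin\mathcal L^\uparrow$.

Split $w=p_Sq_S$ between $x_S$ and $y_S$. If $S\not\subseteq T$, then in $p_Sq_T$ any wire $j\in S\setminus T$ is joined to wire $0$ and then to wire $1$, with no cut between. Hence $p_Sq_T\in\mathcal L^\uparrow$.

Suppose that two $d$-dimensional libraries agree on $\mathcal L$ but not on $w$. Choose vectors $\xi,\zeta$ with $\zeta^\top(A_w-A'_w)\xi\ne0$. The matrix

$$N_{S,T}=\zeta^\top A_{q_T}A_{p_S}\xi-\zeta^\top A'_{q_T}A'_{p_S}\xi$$

has rank at most $2d$. Its diagonal entries are nonzero, and Proposition 2.1 gives $N_{S,T}=0$ unless $S\subseteq T$. As in the rank bound for set disjointness (de Wolf, 2003), it is triangular in any order extending inclusion. Thus $2d\ge2^{L-2}$.

So $\mathcal L$ determines $w$ in every dimension below $2^{L-3}$, although $w\notin\mathcal L^\uparrow$. □

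## D. Growth of the Singularity Order

### D.1. The upper bound

Gwoździewicz (1999) proves the following. If a real polynomial $f$ of degree $D$ in $q$ variables has an isolated zero at the origin, then $|f(x)|\gtrsim|x|^{(D-1)^q+1}$ near the origin.

Apply this to $\sum_z\|A_z-A_z^\star\|_F^2$, with $D\le2L$ and $q=rd^2$. It shows that $\kappa$ is finite exactly when $\Theta^\star$ is an isolated zero, and that then $\kappa\le(2L)^{rd^2}$.

### D.2. One matrix equation with a long chain of squarings

By Behrend (1946), for large $N$ there is a set $\mathcal B\subseteq\{0,\dots,\lceil N/2\rceil-1\}$ that contains no nontrivial three-term progression and has $|\mathcal B|\ge Ne^{-C\sqrt{\log N}}$. For $j,j',j''\in\mathcal B$, it follows that

$$j'+j''\equiv2j\pmod N\quad\Longrightarrow\quad j'=j''=j. \tag{7}$$

Put $K=N|\mathcal B|$, $\ell=\lceil\log_2N\rceil$ and $k=(4\ell+3)N$.

**Lemma D.1.** *There are $k\times k$ matrices $P_1,P_2,P_3,Q_1,Q_2,Q_3,M$ such that the map*

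$$\mathcal E(Z)=Z-P_1ZQ_1-P_2ZQ_2-P_3ZMZQ_3$$

*vanishes only at $Z=0$. Moreover, there is a polynomial curve $Z(\tau)$ with $Z(0)=0$, $\|Z(\tau)\|\ge|\tau|$ and $\|\mathcal E(Z(\tau))\|=|\tau|^{2^K}$.*

*Proof.* **Step 1: entrywise squares.** Index $N\times N$ matrices by $\mathbb Z/N$, and define the shears

$$\mathsf R(U)_{i,j}=U_{i,j-i},\qquad \mathsf C(U)_{i,j}=U_{i-j,j}.$$

Suppose that $U$ is supported on the columns in $\mathcal B$. Put

$$X=\mathsf R(U),\qquad Y=\mathsf R(\mathsf C(U)),\qquad W=\mathsf R^{-1}(XY).$$

For $j\in\mathcal B$, property (7) gives

$$W_{i,2j}=(XY)_{i,i+2j}=\sum_{j'+j''\equiv2j}U_{i,j'}\,U_{i+j'-j'',\,j''}=U_{i,j}^2 .$$

**Step 2: linking the squares.** Call an operation $(Z',Z'')\mapsto PZ'Q+P'Z''Q'$, with constant matrices, a *gate*. One gate can rotate by $2^e$ all rows whose index has binary digit $e$ equal to one, while leaving the other rows fixed. Hence each of $\mathsf R$, $\mathsf R^{-1}$ and, by symmetry, $\mathsf C$ is a composition of $\ell$ gates.

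Order $\mathcal B$ cyclically, with first element $j_1$ and successor map $j\mapsto j^+$. One gate produces from $W$ the matrix $V$, supported on the columns in $\mathcal B$, with

$$V_{i+1,j}=W_{i,2j}\quad(0\le i<N-1),\qquad V_{0,j^+}=W_{N-1,2j}.$$

Let $EUE'$ retain only the $(0,j_1)$ entry of $U$, and impose one further gate equation:

$$U=EUE'+V. \tag{8}$$

This forces $U$ to be supported on the columns in $\mathcal B$. List these entries as $x_1,\dots,x_K$, column by column. Then (8) says

$$x_2=x_1^2,\quad\dots,\quad x_K=x_{K-1}^2,\qquad x_K^2=0.$$

The only solution is zero. If instead we set $x_i=\tau^{2^{i-1}}$ and compute all other matrices from $U$, then every equation holds except one entry of (8). That entry has residual $-\tau^{2^K}$.

**Step 3: packing into one equation.** The system has $4\ell+3$ matrix unknowns $Z_t$. Order them as follows: the product $XY$, the $\ell$ stages leading to $W$, then $V$, then $U$, then the $3\ell$ stages leading to $X$ and $Y$. The equations take the form

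$$Z_1=Z_{t_X}Z_{t_Y},\qquad Z_t=\sum_{e=1}^2P_{e,t}\,Z_{p_e(t)}\,Q_{e,t}\quad(t\ge2).$$

Here $p_e(t)<t$, apart from the single self-reference in (8).

For $e=1,2$, place $P_{e,t}$ in block $(t,p_e(t))$ of $P_e$, and $Q_{e,t}$ in block $(p_e(t),t)$ of $Q_e$. Give $P_3$, $M$ and $Q_3$ one identity block each, at $(1,t_X)$, $(t_X,t_Y)$ and $(t_Y,1)$ respectively. All other blocks are zero.

The diagonal blocks of $\mathcal E(Z)$ are then the residuals of the system, evaluated at the diagonal blocks of $Z$. For $t\ne t'$, the $(t,t')$ block of $\mathcal E(Z)$ vanishes exactly when

$$Z_{t,t'}=\sum_{e=1}^2P_{e,t}\,Z_{p_e(t),p_e(t')}\,Q_{e,t'},$$

where the sum is zero if $t$ or $t'$ equals $1$. Since $t\ne t'$, we have $p_e(t)+p_e(t')<t+t'$. By induction on $t+t'$, these equations determine the off-diagonal blocks uniquely, as linear functions of the diagonal blocks. Both claims now follow from Step 2. □

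### D.3. Encoding the equation in four programs

We use the standard representation of a polynomial as a sum over paths (Valiant, 1979). Choose $N$ maximal with $10k\le d$. Then $N\ge cd/\log d$, so $K\ge d^2e^{-C\sqrt{\log d}}$ after enlarging $C$.

Decompose $\mathbb R^d$ into a padding space and ten copies of $\mathbb R^k$. These are two outer nodes, $\mathsf{in}$ and $\mathsf{out}$, and eight inner nodes $u_1,\dots,u_4,v_1,\dots,v_4$. Let $A(Z)$ have the following blocks and no others:

$$\mathsf{in}\xrightarrow{G_i}u_i,\qquad u_4\xrightarrow{I}u_3\xrightarrow{I}u_2\xrightarrow{I}u_1\xrightarrow{Z}v_1\xrightarrow{I}v_2\xrightarrow{I}v_3\xrightarrow{I}v_4,\qquad v_j\xrightarrow{H_j}\mathsf{out},\qquad v_2\xrightarrow{M}u_2 .$$

A walk from $\mathsf{in}$ to $\mathsf{out}$ that enters at $u_i$, leaves at $v_j$ and uses the $M$-edge $f$ times has length $i+j+1+4f$. So the $(\mathsf{out},\mathsf{in})$ block of $A(Z)^7$ is

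$$H_4ZG_2+H_3ZG_3+H_2ZG_4+H_1ZMZG_1 .$$

This equals $\mathcal E(Z)$ if we take

$$(H_4,G_2)=(I,I),\quad(H_3,G_3)=(-P_1,Q_1),\quad(H_2,G_4)=(-P_2,Q_2),\quad(H_1,G_1)=(-P_3,Q_3).$$

Let $B$ be the identity on the outer nodes and on the padding. On the inner nodes, let it be the shift

$$u_1\to u_2\to u_3\to u_4\to v_4\to v_3\to v_2\to v_1\to0 .$$

This choice has two consequences.

- For any matrix $A$, the product $BA$ records exactly the block rows other than $v_1$, and $AB$ records exactly the block columns other than $u_1$.
- $B^8$ is the projection that annihilates the inner nodes. Hence the only possibly nonzero block of $B^8A(Z)^7B^8$ is $\mathcal E(Z)$.

Take the truth $A_a^\star=A(0)$, $A_b^\star=B$. A library that agrees with it on $b$, $ab$ and $ba$ has the form $(A(Z),B)$. Agreement on the fourth program then gives $\mathcal E(Z)=0$, so $Z=0$. Thus $\kappa<\infty$ by Section D.1.

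Along the curve of Lemma D.1, the library moves by at least $|\tau|$, while the benchmark operators move by only $|\tau|^{2^K}$. Hence $\kappa\ge2^K$. The divergence between the data laws is $O(mn\,\tau^{2^{K+1}}/\sigma^2)$. Le Cam's two-point method therefore gives a lower bound of order $(mn)^{-1/2^{K+1}}$ for estimating $A_a$.

### D.4. Identifiability with hidden programs

The four true operators are $B$, $A(0)B$, $BA(0)$ and $0$. They are distinguished by three facts.

- $B$ has rank $d-k$. The other three have rank at most $d-2k$, because $A(0)$ annihilates $u_1$ and $\mathsf{out}$.
- $BA(0)$ has an identity block at $(v_1,v_1)$.
- $A(0)B$ annihilates $v_1$ and has an identity block at $(v_2,v_2)$.

In particular $\gamma_{\rm comp}>0$. Contextual observability is a nonnegative sum over one-hole contexts. The empty context contributes $\pi_b\|A(0)-B\|_F^2>0$, so it is positive too.

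Suppose that $(\pi,\Theta)$ has the same task law as the truth, with $n\ge d+1$. The task law determines the measure $\sum_z\pi_z\delta_{A_z}$ (Saravanan et al., Proposition C.16). So the four operators of $\Theta$ are the four above, in some order.

Every program contains $b$, so $A_b$ has the largest rank among them and equals $B$. The operator of the long program then annihilates the inner nodes, so it equals $0$. The product $A_aA_b$ annihilates $v_1$, so it equals $A(0)B$. All labels therefore match. Hence $\pi=\pi^\star$, and Section D.3 gives $\Theta=\Theta^\star$.

Finally, multiply both true modules by a small positive constant to place them inside the norm constraint. This rescales each $A_z$ by a nonzero constant and affects none of the arguments. Theorem 3.5 follows. □
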